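# De-biased sparse PCA beyond root-n sparsity: minimax rates and sharp conditions for inference on a loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for one entry $\beta_j^0$ of the first loadings vector of a $p\times p$ covariance matrix, based on $n\le p$ sub-Gaussian observations. Let $s$ be the sparsity of the loadings vector, and $k$ the sparsity of the $j$-th column of the inverse Hessian of the population risk. Janková and van de Geer obtained an asymptotically normal estimator when both are $o(\sqrt n/\log p)$. We construct a de-biased estimator whose remainder has order
$$r=\frac{\min(s,k)\log p}{n}+|\beta_j^0|\,\frac{s\log p}{n}+\Big(\frac{s\log p}{n}\Big)^2 .$$
We prove a matching minimax lower bound when $s\le p^\nu$ for some $\nu<1/2$. In that range, uniformly asymptotically normal root-$n$ inference is possible if and only if $\sqrt n\,r\to0$. In particular, a sparse inverse Hessian column permits inference on small loadings up to $s=o(n^{3/4}/\log p)$, and this threshold is sharp. The last two terms of $r$ do not occur in linear regression. Given a rate-optimal first step estimator, the method needs only convex programs and one pass over the remaining data.

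## 1 Introduction

### 1.1 Background and problem

A sparse principal component is interpreted through the variables that enter it, so confidence intervals for its individual entries are of direct interest. Let $X^1,\dots,X^n\in\mathbb R^p$ be independent and identically distributed, with mean zero and covariance matrix $\Sigma_0$. Let $\Lambda$ be the largest eigenvalue of $\Sigma_0$ and $u$ a corresponding unit eigenvector. The first loadings vector $\beta_0=\sqrt\Lambda\,u$, with entries $\beta_j^0$, minimizes the risk
$$R(v)=\tfrac14\|\Sigma_0-vv^T\|_F^2 .$$
Write $\Theta_j$ for the $j$-th column of the inverse Hessian $\ddot R(\beta_0)^{-1}$, and put $s=\|\beta_0\|_0$ and $s_j=\|\Theta_j\|_0$.

Janková and van de Geer [2018, Theorem 2] correct a Lasso-type estimator of $\beta_0$ by an approximate Newton step. Their estimator is asymptotically linear with a remainder of order $\max(s,s_1,\dots,s_p)\log p/n$. For a single entry, it is asymptotically normal if
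$$s=o(\sqrt n/\log p)\qquad\text{and}\qquad s_j=o(\sqrt n/\log p).\tag{1}$$
This paper determines how far (1) can be relaxed.

### 1.2 Outline of methodology, results and contributions

Define
$$r(s,k,\tau)=\frac{\min(s,k)\log p}{n}+\tau\,\frac{s\log p}{n}+\Big(\frac{s\log p}{n}\Big)^2 .$$
Theorem 1 gives an estimator with remainder of order $r(s,s_j,|\beta_j^0|)$, assuming only sub-Gaussian tails and an eigenvalue gap. Theorem 2 derives confidence intervals of length $O(n^{-1/2})$ under the conditions
$$\min(s,s_j)=o\Big(\frac{\sqrt n}{\log p}\Big),\qquad |\beta_j^0|\,s=o\Big(\frac{\sqrt n}{\log p}\Big),\qquad s=o\Big(\frac{n^{3/4}}{\log p}\Big).\tag{2}$$
The first condition in (1) implies all of (2), so the second can be dropped. If instead the second condition in (1) holds, then $s$ may be far larger than $\sqrt n$. For a loading of size $O(n^{-1/4})$, and in particular for testing $\beta_j^0=0$, it suffices that $s=o(n^{3/4}/\log p)$. When $s_j=o(n/\log p)$, our estimator has the same influence function as that of Janková and van de Geer.

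Theorem 3 shows that every term of $r$, including its logarithmic factor, is unavoidable when $s\le p^\nu$ with $\nu<1/2$. The conditions (2) are therefore also necessary in that range.

The main new step in the method is a calibration carried out before the Newton step. We move the first step estimator so that its squared length and its component along $\Theta_j$ are both nearly unbiased, while it still approximately solves the eigenvector equation. A term of order $s\log p/n$ in the remainder then becomes a term of order $(s\log p/n)^2$.

### 1.3 Related literature

For sparse PCA with a general covariance matrix, we know of no published limit theorem for a loading that relaxes (1) without a support recovery assumption. Agterberg and Sulam [2022] assume that the support is selected correctly and bound the entrywise error by $\sqrt{\log p/n}+s\log p/n$. Koltchinskii, Löffler and Nickl [2020] need no sparsity but assume that the effective rank is $o(n)$. Li et al. [2021] and Bao et al. [2022] treat spiked models without sparsity.

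De-biasing was developed for linear regression by Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014]. The last paper needs no sparsity of the precision matrix. Its argument conditions on the design, which is not possible in PCA. For Gaussian designs, Javanmard and Montanari [2018] and Bellec and Zhang [2022] showed that the minimum of the two sparsities is what matters; see also Bradic, Fan and Zhu [2022]. In the result of Bellec and Zhang, the first condition of (2) suffices as long as both sparsities are $o(n/\log p)$. Theorem 3 shows that the corresponding statement for PCA is false.

Several of our tools are borrowed.

- De-biasing with predictable weights is due to Deshpande et al. [2018] and Deshpande, Javanmard and Mehrabi [2023]. We generate the weights by the exponentiated gradient method of Kivinen and Warmuth [1997].
- Replacing a dense inverse column by a surrogate with small $\ell_1$-norm appears in van de Geer [2017].
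- Our column estimator is a penalized variant of that of Cai, Liu and Luo [2011].
- Imposing additional moment equations on a nuisance estimator is a known device in doubly robust inference; see Bradic, Wager and Zhu [2019].
- The sparse mixture argument in the lower bound follows Ren et al. [2015] and Cai and Guo [2017].

Our contributions are the rate $r$, the calibration that attains it, and the covariance matrices that force its last two terms.

### 1.4 Organization of the paper

Section 2 expands the error of a Newton step and defines the first step estimator. Section 3 contains the method and the theorems. Section 4 discusses their scope, and Section 5 contains the proofs.

### 1.5 Notation

We assume $p\ge n$. Otherwise one can append zero coordinates, which replaces $\log p$ by $\log n$. Split the sample into consecutive blocks $I_1,I_2,I_3$ of sizes $n_1$, $n_1$ and $N=n-2n_1$, where $n_1\le n/3$. Put
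$$\hat\Sigma=\frac1{n_1}\sum_{i\in I_1}X^i(X^i)^T,\qquad W=\hat\Sigma-\Sigma_0,\qquad W_i=X^i(X^i)^T-\Sigma_0,$$
$$\lambda=\sqrt{\log p/n_1},\qquad \epsilon=\sqrt s\,\lambda,\qquad Q(x)=\|x\|_2^2+\lambda\|x\|_1 .$$
The function $Q$ is convex and satisfies $Q(x+y)\le2Q(x)+2Q(y)$. Let $\mathcal D_K(z)$ be the Euclidean distance from $z$ to the cube $\{y:\|y\|_\infty\le K\lambda\}$. Then
$$|x^Tz|\le K\lambda\|x\|_1+\mathcal D_K(z)\|x\|_2 .\tag{3}$$
The standard basis vectors are denoted by $e_j$.

## 2 Preliminaries

### 2.1 The population risk and the error of a Newton step

**Condition 1.** There are constants $\sigma,\gamma>0$ such that $\mathbb E\exp\{(x^TX^1)^2/\sigma^2\}\le2$ for all unit vectors $x$, and the two largest eigenvalues of $\Sigma_0$ differ by at least $\gamma$.

This condition follows from the assumptions of Janková and van de Geer [2018, Theorem 2].

The method has tuning constants $K_0,\dots,K_4\ge1$. They are fixed in this order, each sufficiently large in terms of $\sigma$, $\gamma$ and its predecessors. Constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\sigma$, $\gamma$ and the tuning constants. In all upper bounds we assume Condition 1 and $\epsilon\le c_0$, where the small constant $c_0$ is chosen last. Note that $\lambda\le\epsilon$.

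The gradient and Hessian of $R$ are
$$\dot R(v)=(\|v\|_2^2I-\Sigma_0)v,\qquad H_v=\|v\|_2^2I-\Sigma_0+2vv^T .$$
Condition 1 gives $\gamma\le\Lambda\le\sigma^2$, and the spectrum of $H_{\beta_0}$ lies in $[\gamma,2\sigma^2]$.

We call $v$ *accurate* if $Q(v-\beta_0)\lesssim\epsilon^2$. For accurate $v$ we have $\|H_v-H_{\beta_0}\|_{\rm op}+\|\dot R(v)\|_2\lesssim\epsilon$. Moreover $\|v\|_2\le2\sigma$, and the spectrum of $H_v$ lies in $[\gamma/2,3\sigma^2]$.

**Lemma 1.** *Let $v,m\in\mathbb R^p$, $\delta=v-\beta_0$ and $d=\|v\|_2^2-\Lambda$. Then*
$$\dot R(v)=H_v\delta-\|\delta\|_2^2v-d\delta,\qquad \beta_0^T\dot R(v)=d\,\beta_0^Tv,\tag{4}$$
$$(H_v-H_{\beta_0})\Theta_j=d\,\Theta_j+2(\Theta_j^T\delta)v+\beta_j^0\delta/\Lambda,\tag{5}$$
$$v_j-m^T\dot R(v)-\beta_j^0=(\Theta_j-m)^T\dot R(v)-\frac{\beta_j^0}{2\Lambda}\|\delta\|_2^2-d\,\Theta_j^T\delta .\tag{6}$$

The three terms in (6) account for the three terms of $r$. Accuracy of $v$ bounds $d$ and $\Theta_j^T\delta$ only by a multiple of $\epsilon$. Calibration will bound both by a multiple of $\lambda+\epsilon^2$.

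### 2.2 First step estimator

In the spirit of Jolliffe, Trendafilov and Uddin [2003] and Vu and Lei [2012], let
$$\hat u\in\operatorname*{argmax}_{\|x\|_2=1,\ \|x\|_1\le1/\lambda}\big\{x^T\hat\Sigma x-K_0\lambda\|x\|_1\big\},\qquad\hat\Lambda=\hat u^T\hat\Sigma\hat u,\qquad\hat\beta=\hat\Lambda^{1/2}\hat u .\tag{7}$$
The sign of $u$ is not identifiable, and we choose it so that $\hat u^Tu\ge0$. Below, $\mathcal E$ is the event of Lemma 7. It is determined by the block $I_1$ and has probability at least $1-Cp^{-2}$.

**Lemma 2.** *On $\mathcal E$ we have $Q(\hat u-u)\lesssim\epsilon^2$ and $|\hat\Lambda-\Lambda-u^TWu|\lesssim\epsilon^2$, and $\hat\beta$ is accurate.*

The last two assertions follow from the first. Hence any unit vector computed from $I_1$ that satisfies the first bound with high probability can replace $\hat u$.

## 3 Main results

### 3.1 Methodology and de-biasing

For $v\in\mathbb R^p$ put $\hat H_v=\|v\|_2^2I-\hat\Sigma+2vv^T$. We estimate $\Theta_j$ by the convex program
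$$\hat\theta_j(v)\in\operatorname*{argmin}_{\|x\|_2\le K_1}\big\{\lambda\|x\|_1+\mathcal D_{K_1}(\hat H_vx-e_j)^2\big\}.\tag{8}$$
If $\Theta_j$ is dense, this estimate may be poor. The following routine de-biases a linear functional $a^Tv$. It starts from a guess $x$ for $H_v^{-1}a$ and corrects that guess as it reads the data.

**Algorithm 1. Sequential de-biasing**

*Input:* vectors $v,a,x$ and a block of $M$ observations, relabelled $X^1,\dots,X^M$.

Put $\eta=\sqrt{\log p/M}$, and let all entries of $w_1^+,w_1^-\in\mathbb R^p$ equal $p^{-2}$. For $i=1,\dots,M$:

1. Let $\Delta_i$ be the projection of $w_i^+-w_i^-$ on the centred Euclidean ball of radius $K_2$. Put $m_i=x+\Delta_i$.
2. Compute
$$Y_i=a^Tv-m_i^T\big(\|v\|_2^2I-X^i(X^i)^T\big)v,\qquad g_i=a-\big(\|v\|_2^2I-X^i(X^i)^T+2vv^T\big)m_i .$$
3. Update entrywise: $w_{i+1}^\pm=w_i^\pm\exp\{\eta(\pm g_i-K_3\lambda)\}$.

*Output:* the mean $\bar Y$ and the empirical variance $M^{-1}\sum_i(Y_i-\bar Y)^2$.

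**Algorithm 2. Calibrated de-biased sparse PCA**

*Input:* the data and an index $j$.

1. Compute $\hat\Lambda$ and $\hat\beta$ from (7), and $\tilde\theta=\hat\theta_j(\hat\beta)$ from (8).
2. Run Algorithm 1 on $I_2$ with $(v,a,x)=(\hat\beta,\tilde\theta,0)$. Denote the resulting mean by $\hat\mu$.
3. Calibrate by solving the convex program
$$\hat v=\operatorname*{argmin}_{v\in\mathbb R^p}\big\{Q(v-\hat\beta)+\mathcal D_{K_4}(G(v))\big\},\qquad G(v)=\begin{pmatrix}(\hat\Lambda I-\hat\Sigma)v\\ \hat\beta^T(v-\hat\beta)\\ \tilde\theta^Tv-\hat\mu\end{pmatrix}\in\mathbb R^{p+2}.$$
4. Run Algorithm 1 on $I_3$ with $(v,a,x)=(\hat v,e_j,\hat\theta_j(\hat v))$.

*Output:* the mean $\hat b_j$ and the empirical variance $\hat\sigma_j^2$ from step 4.

For a given split, the procedure uses no knowledge of $s$, $s_j$ or $\beta_j^0$.

### 3.2 Theoretical results

Our bounds involve a sparsity measure that can be much smaller than $s_j$:
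$$k_j=\max\Big(1,\ \min_{t\in\mathbb R}\Big\{\|\Theta_j-t\beta_0\|_0+\frac{t^2n}{\log p}\Big\}\Big)\le s_j .$$
Fix a minimizing decomposition $\Theta_j=\vartheta_j+t_j\beta_0$ and put $\kappa=k_j\lambda^2$. Then
$$\lambda^2\le\kappa,\qquad \|\vartheta_j\|_0\lambda^2+t_j^2\le\kappa .\tag{9}$$
We first state guarantees for the three components of the method.

**Lemma 3.** *Suppose $\kappa\le1$. On $\mathcal E$, every accurate $v$ satisfies*
$$Q(\hat\theta_j(v)-\vartheta_j)+\|\hat\theta_j(v)-\Theta_j\|_2^2+\|\hat\theta_j(v)-H_v^{-1}e_j\|_2^2\lesssim\kappa+\zeta(v)^2,$$
*where $\zeta(v)=\|(H_v-H_{\beta_0})\Theta_j\|_2\lesssim\epsilon$.*

**Lemma 4.** *Run Algorithm 1 with $n_1\le M\le n$ and non-random inputs such that $v$ is accurate and $\|a\|_2,\|x\|_2\le K_1$. Put $L=M^{-1}\sum_im_i^TW_iv$ and $\bar m=M^{-1}\sum_im_i$. Then*
$$\bar Y-a^T\beta_0=L+\mathrm{rem},\qquad \mathrm{rem}=a^T(v-\beta_0)-\bar m^T\dot R(v),$$
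*and the following hold.*

*(i) With probability at least $1-Cp^{-2}$, $|L|\lesssim\eta$ and $|\mathrm{rem}|\lesssim\epsilon^2$.*

*(ii) $M^{-1}\sum_i\mathbb EQ(m_i-x)\lesssim\|H_v^{-1}a-x\|_2^2+\lambda^2$.*

*(iii) There is a non-random $m^*$ with $\|m^*\|_2\lesssim1$ and $\|H_vm^*-a\|_\infty\le K_3\lambda$ such that*
$$M^{-1}\sum_i\mathbb E\|m_i-m^*\|_2^2\lesssim\sqrt{n_1/M}.$$

**Lemma 5.** *There is an event $\mathcal E_j'\subset\mathcal E$, determined by $I_1\cup I_2$ and of probability at least $1-Cp^{-2}$, on which $\hat v$ is accurate and*
$$\big|\|\hat v\|_2^2-\Lambda\big|+|\tilde\theta^T(\hat v-\beta_0)|\lesssim\lambda+\epsilon^2,\qquad |x^T\dot R(\hat v)|\lesssim Q(x)+\epsilon^4\quad\text{for all }x\in\mathbb R^p .$$

The main theorem bounds the remainder of $\hat b_j$.

**Theorem 1.** *Assume Condition 1 and $s\lambda^2\le c_0$. With the weights $m_i$ from step 4 of Algorithm 2, write*
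$$\hat b_j-\beta_j^0=L_j+\mathrm{rem}_j,\qquad L_j=\frac1N\sum_{i\in I_3}m_i^TW_i\hat v .$$
*There is an event $\mathcal E_j$ of probability at least $1-Cp^{-2}$ on which $|L_j|\lesssim\sqrt{\log p/n}$ and $|\mathrm{rem}_j|\lesssim s\lambda^2$. Moreover $\mathbb E[L_j^21_{\mathcal E_j}]\lesssim1/n$, and*
$$\mathbb E\big[|\mathrm{rem}_j|1_{\mathcal E_j}\big]\lesssim\min(s,k_j)\lambda^2+|\beta_j^0|s\lambda^2+s^2\lambda^4 .\tag{10}$$

The leading term $L_j$ is an average of martingale differences. For $n_1=\lfloor n/3\rfloor$, the bound (10) has order $r(s,k_j,|\beta_j^0|)$. A union bound then also gives $\max_j|\mathrm{rem}_j|\lesssim s\log p/n$ with probability at least $1-C/p$, without any sparsity of the inverse Hessian.

In the next theorem, $p$, $j$ and the distribution may depend on $n$, while $\sigma$ and $\gamma$ are fixed.

**Theorem 2.** *Assume Condition 1, and suppose that $r_n=r(s,k_j,|\beta_j^0|)$ satisfies $\sqrt n\,r_n\to0$, as it does under (2). Let $n_1/n\to0$ slowly enough that $(n/n_1)^2\sqrt n\,r_n\to0$. Then $\hat\sigma_j\le C$ with probability tending to one, and*
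$$\sqrt n(\hat b_j-\beta_j^0)/\hat\sigma_j\rightsquigarrow\mathcal N(0,1),$$
*in each of the following cases.*

*(a) $k_j\lambda^2\to0$, and $\sigma_j^2=\operatorname{var}(\Theta_j^TW_1\beta_0)$ is bounded away from zero. In this case also $\hat\sigma_j^2=\sigma_j^2+o_P(1)$ and*
$$\hat b_j-\beta_j^0=\frac1n\sum_{i=1}^n\Theta_j^TW_i\beta_0+o_P(n^{-1/2}).\tag{11}$$

*(b) $k_j$ is arbitrary, and $\inf_{\|x\|_2=1}\operatorname{var}(x^TW_1\beta_0)$ is bounded away from zero.*

Variances here are computed with either fixed sign of $\beta_0$. A suitable $n_1$ always exists. If $k_j=o(n/\log p)$, it can be chosen so that $k_j\lambda^2\to0$ as well. The linear term in (11) is that of Janková and van de Geer. The variance condition in (b) holds for Gaussian data when the smallest eigenvalue of $\Sigma_0$ is bounded away from zero.

**Example 1.** In the spiked model $\Sigma_0=I+\omega uu^T$ with fixed $\omega>0$,
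$$\Theta_j=\frac{e_j}\omega+\Big(\frac1{2\Lambda}-\frac1\omega\Big)\frac{\beta_j^0}{\Lambda}\beta_0 .$$
Thus $s_j=s$ whenever $\beta_j^0\ne0$, whereas $k_j\lesssim1+(\beta_j^0)^2n/\log p$. Suppose $\log p=o(\sqrt n)$ and $s=o(n^{3/4}/\log p)$. Then $\sqrt n\,r_n\to0$ for every loading of size $o(n^{-1/4})$. If $s\gg\sqrt n$ and the non-zero loadings have comparable sizes, this covers each of the $p$ loadings.

We turn to optimality. Let $\mathcal G(s,k,\tau)$ be the class of laws $\mathcal N(0,\Sigma_0)$ whose covariance matrix has spectrum in $[1/4,4]$, has a gap of at least $1$ between its two largest eigenvalues, and satisfies
$$\|\beta_0\|_0\le s,\qquad\|\Theta_1\|_0\le k,\qquad|\beta_1^0|\le\tau,\qquad\beta_3^0\ge1 .$$
The last restriction fixes the sign of $\beta_0$.

**Theorem 3.** *Fix $\nu\in(0,1/2)$. Let $p\ge n$, $4\le s\le p^\nu$, $4\le k\le p$, $0<\tau\le1$ and $s\log p\le cn$, where $c$ is a sufficiently small constant.*

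*(a) For all sufficiently large $n$, with constants depending only on $\nu$,*
$$\inf_T\ \sup_{P\in\mathcal G(s,k,\tau)}\mathbb E_P|T-\beta_1^0|\ \asymp\ \min\Big\{\tau,\ \frac1{\sqrt n}+r(s,k,\tau)\Big\},$$
*where the infimum is over all estimators.*

*(b) Suppose $\tau\ge n^{-1/2}$. Then $\sqrt n\,r(s,k,\tau)\to0$ if and only if there are statistics $T$ and $\hat\sigma$ and a constant $C$ such that, uniformly over $\mathcal G(s,k,\tau)$,*
$$P(0<\hat\sigma\le C)\to1\qquad\text{and}\qquad\sqrt n(T-\beta_1^0)/\hat\sigma\rightsquigarrow\mathcal N(0,1).$$

## 4 Discussion

The exponent $3/4$ reflects the dependence of the score on the unknown eigenvalue. Many small loadings, too weak to be detected, can shift $\Lambda$ by an amount of order $s\log p/n$. This changes the de-biasing direction by the same amount. The same loadings create a bias of order $s\log p/n$ in the eigenvector equation, and the two errors multiply. Family 2 in Section 5.2.4 realizes this effect with at most three non-zero entries in $\Theta_1$.

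For the eigenvalue itself, Lemma 2 applied to the whole sample gives an asymptotically linear estimator when $s=o(\sqrt n/\log p)$. Janková and van de Geer [2018, Theorem 3] obtain the same linear term when $\max(s,s_1,\dots,s_p)^{3/2}=o(\sqrt n/\log p)$.

The only non-convex part of our method is (7). It can be replaced by the normalized local estimator of Janková and van de Geer [2018, Theorem 1], once a small neighbourhood of $\beta_0$ is available. Their semidefinite initialization supplies one when $s\lambda\to0$. For $s\gg\sqrt n$ we do not claim a polynomial-time method without such a starting point. The hardness results of Wang, Berthet and Samworth [2016] suggest that a starting point cannot in general be found efficiently.

We do not determine the minimax rate for $s$ near or above $\sqrt p$, or for a vanishing eigenvalue gap. In Theorem 2(b) the interval length has the optimal order, but we do not claim that its constant is optimal.

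## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** Since $(\Lambda I-\Sigma_0)\beta_0=0$, we have
$$\dot R(v)=(\Lambda I-\Sigma_0)\delta+dv .$$
Together with $d=2v^T\delta-\|\delta\|_2^2$, this gives (4). Next, $H_{\beta_0}\beta_0=2\Lambda\beta_0$, so $\Theta_j^T\beta_0=\beta_j^0/(2\Lambda)$. Identity (5) now follows from
$$H_v-H_{\beta_0}=dI+2v\delta^T+2\delta\beta_0^T .$$
Finally, $d=2\beta_0^T\delta+\|\delta\|_2^2$ gives $\dot R(v)=H_{\beta_0}\delta+\|\delta\|_2^2\beta_0+d\delta$. Multiplying by $\Theta_j^T$ yields (6). ∎

**Proof of Lemma 2.** The vector $u$ is feasible in (7), because $\lambda\|u\|_1\le\epsilon\le1$. Put $h=\hat u-u$, so that $\lambda\|h\|_1\le2$. We have
$$\hat\Lambda-u^T\hat\Sigma u=-h^T(\Lambda I-\Sigma_0)h+2u^TWh+h^TWh .\tag{12}$$
The eigenvalue gap and the sign convention give
$$\Lambda\|h\|_2^2\ge h^T(\Lambda I-\Sigma_0)h\ge\gamma\{1-(u^T\hat u)^2\}\ge\tfrac\gamma2\|h\|_2^2 .$$
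By (19) and (20),
$$|2u^TWh+h^TWh|\le\tfrac\gamma4\|h\|_2^2+C\lambda\|h\|_1,$$
where $C$ does not depend on $K_0$. By optimality of $\hat u$, the left side of (12) is at least
$$K_0\lambda(\|\hat u\|_1-\|u\|_1)\ge K_0\lambda(\|h\|_1-2\sqrt s\|h\|_2).$$
Therefore
$$\tfrac\gamma4\|h\|_2^2+(K_0-C)\lambda\|h\|_1\le2K_0\epsilon\|h\|_2 .$$
For $K_0\ge C+1$ this gives $Q(h)\lesssim\epsilon^2$. The second assertion follows from (12).

By (19) we then have $|\hat\Lambda^{1/2}-\Lambda^{1/2}|\lesssim\lambda+\epsilon^2\lesssim\epsilon$. Since
$$\hat\beta-\beta_0=\hat\Lambda^{1/2}h+(\hat\Lambda^{1/2}-\Lambda^{1/2})u$$
and $\lambda\|u\|_1\le\epsilon$, the vector $\hat\beta$ is accurate. ∎

### 5.2 Proofs for Section 3.2

#### 5.2.1 Oracle inequality for the column estimator

**Proof of Lemma 3.** By (9), $\|\vartheta_j\|_2\le1/\gamma+\sigma$. Hence, for $K_1$ large, $\vartheta_j$ is feasible in (8), and $\|W\vartheta_j\|_\infty\le K_1\lambda$ by (19). Since $\hat H_v=H_v-W$,
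$$\hat H_v\vartheta_j-e_j=(H_v-H_{\beta_0})\Theta_j-t_jH_v\beta_0-W\vartheta_j .$$
Thus $D=\mathcal D_{K_1}(\hat H_v\vartheta_j-e_j)$ satisfies $D\lesssim\zeta(v)+\sqrt\kappa$.

Let $\hat D$ be the corresponding distance at $\hat\theta_j(v)$, and put $h=\hat\theta_j(v)-\vartheta_j$. Optimality and (9) give
$$\lambda\|h\|_1+\hat D^2\le2\sqrt\kappa\|h\|_2+D^2 .\tag{13}$$
As $\|h\|_2\le2K_1$, this implies $\lambda\|h\|_1\lesssim1$. Using (3) and (20), we obtain
$$\tfrac\gamma2\|h\|_2^2\le h^T\hat H_vh+h^TWh\le C\lambda\|h\|_1+(D+\hat D)\|h\|_2+\tfrac\gamma4\|h\|_2^2 .$$
Together with (13), this yields
$$Q(h)\lesssim\lambda\|h\|_1+\hat D^2+D^2\lesssim\sqrt\kappa\|h\|_2+D^2 .$$
Hence $Q(h)\lesssim\kappa+\zeta(v)^2$. The other two bounds follow from $\|\Theta_j-\vartheta_j\|_2\le\sigma\sqrt\kappa$ and
$$\Theta_j-H_v^{-1}e_j=H_v^{-1}(H_v-H_{\beta_0})\Theta_j .\qquad∎$$

#### 5.2.2 Sequential weights and calibration

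**Proof of Lemma 4.** The decomposition follows from $Y_i=a^Tv-m_i^T\dot R(v)+m_i^TW_iv$.

Write $H=H_v$ and $h=H^{-1}a-x$, so that $\|h\|_2\le K_1(1+2/\gamma)$. Let $\mathbb E_i$ denote expectation given the observations preceding $X^i$. Then
$$g_i=\phi_i+W_im_i,\qquad\phi_i=\mathbb E_ig_i=a-Hm_i=H(h-\Delta_i).$$
Take $K_2\ge6\sigma^2K_1(1+2/\gamma)/\gamma$. Then $\Delta_i^T\phi_i\le0$ whenever $\|\Delta_i\|_2=K_2$. The vector $w_i^+-w_i^-$ equals $\Delta_i$ times a factor that is at least one, and this factor exceeds one only if $\|\Delta_i\|_2=K_2$. Therefore
$$(w_i^+-w_i^-)^T\phi_i\le\Delta_i^T\phi_i .$$

The vectors $m_i$ and $\phi_i$ are bounded in Euclidean norm. By Lemma 7(i), for every coordinate $l$,
$$\mathbb E_i\exp\{\eta(\pm g_{il}-K_3\lambda)\}\le1+\eta(\pm\phi_{il}-K_3\lambda)+C_1\eta^2 .$$
Here we used that $\eta\le\lambda\le c_0$ is small. The constant $C_1$ does not depend on $K_3$, provided $K_3c_0\le1$.

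Let $Z_i=\|w_i^+\|_1+\|w_i^-\|_1$, so that $Z_i\ge\|\Delta_i\|_1$ and $Z_1=2/p$. The last two displays give
$$\mathbb E_iZ_{i+1}\le Z_i+\eta\Delta_i^T\phi_i-\eta(K_3\lambda-C_1\eta)Z_i .\tag{14}$$
Take $K_3\ge2C_1$ and use $\Delta_i^T\phi_i\le\frac12h^THh-\frac12\Delta_i^TH\Delta_i$. Summing (14) yields
$$\frac{\mathbb EZ_{M+1}}{M\eta}+\frac1{2M}\sum_i\mathbb E\big(\Delta_i^TH\Delta_i+K_3\lambda Z_i\big)\le\tfrac12h^THh+\frac2{pM\eta}.\tag{15}$$
Since $M\eta\ge1$ and $1/p\le\lambda^2$, this proves (ii).

For (i), put $\bar g=M^{-1}\sum_ig_i$. The update rule gives
$$\log w_{M+1,l}^\pm=-2\log p+M\eta(\pm\bar g_l-K_3\lambda),$$
and hence
$$\|\bar g\|_\infty\le K_3\lambda+\frac{\log(p^2Z_{M+1})}{M\eta}.$$
By (15), $\mathbb EZ_{M+1}\lesssim M\eta\le p$. Also $\log p/(M\eta)=\eta$. The inequalities of Jensen and Markov therefore give
$$\mathbb E\|\bar g\|_\infty\le K_3\lambda+C\eta,\qquad P(\|\bar g\|_\infty>K_3\lambda+C\eta)\le p^{-2}.\tag{16}$$
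By Lemma 7(i) and a union bound, $|L|+\|M^{-1}\sum_iW_im_i\|_\infty\lesssim\eta$ with probability at least $1-Cp^{-2}$. On the intersection of these events, $\|a-H\bar m\|_\infty\lesssim\lambda$. With $\delta$ and $d$ as in Lemma 1, identity (4) gives
$$\mathrm{rem}=(a-H\bar m)^T\delta+\|\delta\|_2^2\,\bar m^Tv+d\,\bar m^T\delta .$$
Since $|d|\lesssim\|\delta\|_2$, we conclude that $|\mathrm{rem}|\lesssim Q(\delta)\lesssim\epsilon^2$.

For (iii), let $\Delta^*$ minimize
$$\tfrac12(\Delta-h)^TH(\Delta-h)+K_3\lambda\|\Delta\|_1,$$
and put $m^*=x+\Delta^*$ and $\phi^*=a-Hm^*$. Comparison with $\Delta=0$ gives $Q(\Delta^*)\lesssim1$. The optimality conditions give $\|\phi^*\|_\infty\le K_3\lambda$ and $\Delta^{*T}\phi^*=K_3\lambda\|\Delta^*\|_1$. Hence
$$\begin{aligned}\tfrac\gamma2\|m_i-m^*\|_2^2&\le(\Delta_i-\Delta^*)^T(\phi^*-\phi_i)\\&\le\big[K_3\lambda Z_i-\Delta_i^T\phi_i\big]+\big[\Delta^{*T}\phi_i-K_3\lambda\|\Delta^*\|_1\big].\end{aligned}$$
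Average over $i$ and take expectations. By (14) and (15), the first bracket contributes at most
$$\frac{Z_1}{M\eta}+\frac{C_1\eta}M\sum_i\mathbb EZ_i\lesssim\frac\eta\lambda .$$
Since $M^{-1}\sum_i\mathbb E\phi_i=\mathbb E\bar g$, (16) shows that the second contributes at most $C\eta\|\Delta^*\|_1\lesssim\eta/\lambda$. Finally, $\eta/\lambda=\sqrt{n_1/M}$. ∎

**Proof of Lemma 5.** Condition on $I_1$ and work on $\mathcal E$. Lemma 4(i) with $M=n_1$ gives
$$|\hat\mu-\tilde\theta^T\beta_0|\lesssim\lambda+\epsilon^2$$
with conditional probability at least $1-Cp^{-2}$. Let $\mathcal E_j'$ be the part of $\mathcal E$ on which this holds.

The first two components of $G(\beta_0)$ are
$$(\hat\Lambda-\Lambda)\beta_0-W\beta_0\qquad\text{and}\qquad\tfrac12\big(\Lambda-\hat\Lambda-\|\hat\beta-\beta_0\|_2^2\big).$$
By Lemma 2 and (19), $G(\beta_0)$ is therefore the sum of a vector with $\ell_\infty$-norm at most $C\lambda$ and a vector with $\ell_2$-norm at most $C\epsilon^2$. This $C$ does not depend on $K_4$. For $K_4\ge C$, comparing the objective at $\hat v$ and at $\beta_0$ gives
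$$Q(\hat v-\hat\beta)+\mathcal D_{K_4}(G(\hat v))\lesssim\epsilon^2 .$$
Thus $\hat v$ is accurate, and each entry of $G(\hat v)$ is bounded by $C(\lambda+\epsilon^2)$.

The last entry gives the bound on $\tilde\theta^T(\hat v-\beta_0)$. The preceding entry, together with
$$\|\hat v\|_2^2-\hat\Lambda=2\hat\beta^T(\hat v-\hat\beta)+\|\hat v-\hat\beta\|_2^2,$$
gives $|\|\hat v\|_2^2-\hat\Lambda|\lesssim\lambda+\epsilon^2$. By Lemma 2, the same holds with $\Lambda$ in place of $\hat\Lambda$.

Finally,
$$\dot R(\hat v)=(\hat\Lambda I-\hat\Sigma)\hat v+(\|\hat v\|_2^2-\hat\Lambda)\hat v+W\beta_0+W(\hat v-\beta_0).$$
Apply (3), the bound just proved, (19) and (21) to the four terms in turn. This gives
$$|x^T\dot R(\hat v)|\lesssim\lambda\|x\|_1+\epsilon^2\|x\|_2\lesssim Q(x)+\epsilon^4 .\qquad∎$$

#### 5.2.3 Remainder bound and asymptotic normality

**Proof of Theorem 1.** Condition on $I_1\cup I_2$, work on $\mathcal E_j'$, and write $\mathbb E'$ for the conditional expectation. Lemma 4 applies to step 4 with $M=N$. Let $\mathcal E_j$ be the part of $\mathcal E_j'$ on which the bounds of Lemma 4(i) hold. This gives the first assertion. The summands of $L_j$ are martingale differences with bounded conditional variances, so $\mathbb E'L_j^2\lesssim1/N\le3/n$.

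If $k_j\ge s$, then (10) follows from $|\mathrm{rem}_j|\lesssim\epsilon^2$. Suppose that $k_j<s$, so $\kappa\le\epsilon^2$. Put
$$\varrho=\kappa+|\beta_j^0|\epsilon^2+\epsilon^4,\qquad\delta=\hat v-\beta_0,\qquad d=\|\hat v\|_2^2-\Lambda .$$
Lemma 3 at $v=\hat\beta$ gives $\|\tilde\theta-\Theta_j\|_2\lesssim\epsilon$. Since $\|\delta\|_2\lesssim\epsilon$, Lemma 5 yields
$$|d|+|\Theta_j^T\delta|\lesssim\lambda+\epsilon^2 .\tag{17}$$
By (5), it follows that $\zeta(\hat v)\lesssim\lambda+\epsilon^2+|\beta_j^0|\epsilon$. Hence $\zeta(\hat v)^2\lesssim\varrho$, by (9) and $|\beta_j^0|\le\sigma$.

A second application of Lemma 3, now at $v=\hat v$, gives
$$Q(\hat\theta_j(\hat v)-\vartheta_j)+\|\hat\theta_j(\hat v)-H_{\hat v}^{-1}e_j\|_2^2\lesssim\varrho .$$
By Lemma 4(ii) and the convexity of $Q$, we get $\mathbb E'Q(\bar m-\vartheta_j)\lesssim\varrho$.

Substitute $\Theta_j=\vartheta_j+t_j\beta_0$ in the first term of (6) and use (4):
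$$\mathrm{rem}_j=(\vartheta_j-\bar m)^T\dot R(\hat v)+t_jd\,\beta_0^T\hat v-\frac{\beta_j^0}{2\Lambda}\|\delta\|_2^2-d\,\Theta_j^T\delta .$$
By Lemma 5 and (17),
$$|\mathrm{rem}_j|\lesssim\{Q(\bar m-\vartheta_j)+\epsilon^4\}+(t_j^2+d^2)+|\beta_j^0|\epsilon^2+(\lambda+\epsilon^2)^2 .$$
Using (9), we conclude that $\mathbb E'|\mathrm{rem}_j|\lesssim\varrho$ on $\mathcal E_j'$. This proves (10). ∎

**Proof of Theorem 2.** The right side of (10) is at most $(n/n_1)^2r_n=o(n^{-1/2})$. In particular $\epsilon\to0$, so Theorem 1 applies and $\mathrm{rem}_j=o_P(n^{-1/2})$. Also $N/n\to1$. Condition on $I_1\cup I_2$ and work on $\mathcal E_j'$ as before.

In case (a), put $m^\circ=\Theta_j$. Lemma 3 and Lemma 4(ii) give
$$N^{-1}\sum_{i\in I_3}\mathbb E'\|m_i-m^\circ\|_2^2\lesssim\kappa+\epsilon^2\to0 .$$
In case (b), let $m^\circ$ be the vector $m^*$ of Lemma 4(iii). The same average is then $O(\sqrt{n_1/N})\to0$. Moreover $|e_j^TH_{\hat v}m^\circ-1|\le K_3\lambda\to0$, so $\|m^\circ\|_2\ge c$.

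In both cases the variables $\xi_i=m^{\circ T}W_i\beta_0$, $i\in I_3$, are conditionally i.i.d. and centred. They have bounded fourth moments, and their variance $\sigma_\circ^2$ is bounded away from zero. Furthermore,
$$\frac1N\sum_{i\in I_3}\mathbb E'(m_i^TW_i\hat v-\xi_i)^2\lesssim\frac1N\sum_{i\in I_3}\mathbb E'\|m_i-m^\circ\|_2^2+\epsilon^2\to0 .$$
The variables $m_i^TW_i\hat v-\xi_i$ are martingale differences. Hence
$$L_j=\frac1N\sum_{i\in I_3}\xi_i+o_P(n^{-1/2}).$$
The Berry–Esseen theorem, applied conditionally, gives $\sqrt n(\hat b_j-\beta_j^0)/\sigma_\circ\rightsquigarrow\mathcal N(0,1)$.

For the variance estimator, write
$$Y_i-\beta_j^0-\xi_i=(\hat v_j-\beta_j^0)-m_i^T\dot R(\hat v)+(m_i^TW_i\hat v-\xi_i).$$
The first two terms are $O(\epsilon)$, so the empirical mean square of the left side is $o_P(1)$. Thus $\hat\sigma_j$ differs by $o_P(1)$ from the empirical standard deviation of the $\xi_i$. By Chebyshev's inequality, the latter is $\sigma_\circ+o_P(1)$.

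In case (a), $\sigma_\circ=\sigma_j$. The observations in $I_1\cup I_2$ contribute $O_P(\sqrt{n_1}/n)=o_P(n^{-1/2})$ to the average in (11), which proves that expansion. ∎

#### 5.2.4 Lower bounds

In this subsection, constants may depend on $\nu$. All constructions are perturbations of the $4\times4$ matrix
$$S_*=\begin{pmatrix}A&0&0\\0&3&0\\0&0&1\end{pmatrix},\qquad A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},$$
whose eigenvalues are $3$, $3/2$, $1$ and $1/2$.

For a symmetric $S$ near $S_*$, let $\beta(S)$ be its first loadings vector, with positive third entry. Let $\theta(S)$ be the first column of its inverse Hessian. We use the same notation for the upper left $3\times3$ block of $S$. In particular,
$$\beta(S_*)=\sqrt3\,e_3,\qquad\theta(S_*)=\tfrac2{15}(4,1,0,0)^T .$$
The leading eigenvalue is simple, so these maps are smooth. Differentiating $(\|\beta\|_2^2I-S)\beta=0$ gives, uniformly near $S_*$ and likewise near its $3\times3$ block,
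$$\beta_1(S+E)=\beta_1(S)+\theta(S)^TE\beta(S)+O(\|E\|_{\rm op}^2).\tag{18}$$

We embed $S$ in dimension $p$ by spreading its fourth coordinate over many variables. Write
$$S=\begin{pmatrix}B&b\\b^T&S_{44}\end{pmatrix},\qquad\omega=S_{44}-b^TB^{-1}b .$$
For $z\in\mathbb R^{p-3}$, let $P_z$ be the law of $(U,V)$, where
$$U\sim\mathcal N(0,B),\qquad V\mid U\sim\mathcal N\big((b^TB^{-1}U)z,\ \omega I\big).$$
If $\|z\|_2=1$, then $(U,z^TV)\sim\mathcal N(0,S)$. The part of $V$ orthogonal to $z$ is independent of this vector and has variance $\omega$ in every direction. Hence under $P_z$,
$$\beta_0=(\beta_{1:3}(S),\ \beta_4(S)z),\qquad\Theta_1=(\theta_{1:3}(S),\ \theta_4(S)z).$$
Under $P_0$ we have $\beta_0=(\beta(B),0)$ and $\Theta_1=(\theta(B),0)$. If $S$ lies in a small fixed neighbourhood of $S_*$, all these laws satisfy the spectral restrictions of $\mathcal G$ and have $\beta_3^0\ge1$.

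**Lemma 6.** *Let $1\le q\le p^\nu$ be an integer. Let $\bar P$ be the average of $P_z^{\otimes n}$ over all $z$ with $q$ entries equal to $q^{-1/2}$ and the others zero. There is $c_1=c_1(\nu)>0$ such that, if $S$ lies in a small fixed neighbourhood of $S_*$ and $\|b\|_2^2\le c_1q\log p/n$, then*
$$\chi^2(\bar P,P_0^{\otimes n})\le\exp(2p^{\nu-1/2})-1\qquad(p\ge6).$$

*Proof.* The variable $Y=b^TB^{-1}U/\sqrt\omega$ is centred normal. Its variance $\rho$ satisfies $\rho\lesssim\|b\|_2^2$, and $\rho\le1/4$ if the neighbourhood is small. The density of $P_z$ with respect to $P_0$ is
$$\ell_z=\exp(Yz^TV/\sqrt\omega-Y^2/2).$$
For two vectors $z,z'$ of the stated form, $0\le z^Tz'\le1$, and so
$$\mathbb E_{P_0}\ell_z\ell_{z'}=\mathbb E\exp(Y^2z^Tz')=(1-2\rho z^Tz')^{-1/2}\le\exp(2\rho z^Tz').$$
For independent uniform $z,z'$, the overlap $J=qz^Tz'$ is hypergeometric. By Hoeffding [1963, Theorem 4], its moment generating function is at most that of the binomial law with parameters $q$ and $q/(p-3)$. Hence
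$$1+\chi^2(\bar P,P_0^{\otimes n})\le\mathbb Ee^{2n\rho J/q}\le\exp\Big(\frac{q^2}{p-3}e^{2n\rho/q}\Big).$$
For $c_1$ small, $e^{2n\rho/q}\le p^{1/2-\nu}$, and the claim follows. ∎

Thus the first loadings $\beta_1(S)$ and $\beta_1(B)$ cannot be distinguished. We now give one family of matrices for each term of $r$, and compute the separation
$$\Gamma=|\beta_1(S)-\beta_1(B)| .$$
In each family $t>0$ is small and $\|b\|_2\lesssim t$. We shall use that, for $\mu$ near $3$, the first row of $(\mu I-A)^{-1}$ is
$$\frac{(\mu-1,\ 1/2)}{(\mu-1)^2-1/4}.$$

**Family 1.** Let
$$S=S_*+t\{(e_1+e_3)e_4^T+e_4(e_1+e_3)^T\}.$$
Then $\beta_1(B)=0$. Write $\beta=\beta(S)$, and let $\mu$ be the largest eigenvalue of $S$. The eigenvector equation gives $(\mu-1)\beta_4=t(\beta_1+\beta_3)$ and $(\mu I-A)\beta_{1:2}=(t\beta_4,0)^T$. Therefore
$$\beta_1=\frac{t^2(\beta_1+\beta_3)}{(\mu-1)^2-1/4},\qquad\text{so that}\qquad\Gamma\asymp t^2 .$$

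**Family 2.** Put
$$f=\cos t\,e_3+\sin t\,e_4,\qquad f'=-\sin t\,e_3+\cos t\,e_4,\qquad w=e_1-4e_2,$$
and let
$$S=I+\tfrac12(e_1e_2^T+e_2e_1^T)+2ff^T+t(wf'^T+f'w^T).$$
Since $Sf=3f$, we have $\beta(S)=\sqrt3f$ and $\beta_1(S)=0$. The vector $\theta(S_*)$ is orthogonal to $f$, $f'$ and $w$. It follows that $(3I-S+6ff^T)\theta(S_*)=e_1$. Thus $\theta(S)=\theta(S_*)$, and in particular $\theta_4(S)=0$.

The block $B$ has entries
$$B_{1:2,1:2}=A,\qquad B_{1:2,3}=-t\sin t\,(1,-4)^T,\qquad B_{33}=3-2\sin^2t .$$
Its largest eigenvalue is $\mu=3-2t^2+O(t^4)$. The first two rows of its eigenvector equation give
$$\beta_1(B)=\frac{t\sin t\,(3-\mu)}{(\mu-1)^2-1/4}\,\beta_3(B),\qquad\text{so that}\qquad\Gamma\asymp t^4 .$$

**Family 3.** For small $y>0$, let $S^y=S_*+y(e_1e_3^T+e_3e_1^T)$. Write $\beta=\beta(S^y)$, $\theta=\theta(S^y)$ and $\mu=\|\beta\|_2^2$. By (18), $\beta_1\asymp y$.

Both $\beta$ and $\theta$ lie in the span of $e_1,e_2,e_3$, which we identify with $\mathbb R^3$. Let $x\in\mathbb R^3$ be a unit vector orthogonal to $e_1$ and $\theta$. As $y\to0$ it approaches $\pm e_3$, so $|x^T\beta|\ge1$ for small $y$.

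Let $\mathcal R$ be the rotation by the angle $t$ in the plane spanned by $x$ and $e_4$, and put $S=\mathcal RS^y\mathcal R^T$. Since $\mathcal R$ fixes $e_1$ and $\theta$, we have $\beta_1(S)=\beta_1$ and $\theta(S)=\theta$. Again $\theta_4(S)=0$.

The matrix $S^y-I$ vanishes outside its upper left $3\times3$ block, which we call $F$. Hence $B=I+DFD$, where $D=I-(1-\cos t)xx^T$. Apply (18) at $I+F$ with $E=DFD-F$, and use $x^T\theta=0$:
$$\beta_1(B)-\beta_1=-(1-\cos t)(x^TF\theta)(x^T\beta)+O(t^4).$$
Now multiply $\{(\mu-1)I-F+2\beta\beta^T\}\theta=e_1$ by $x^T$. Since $\beta^T\theta=\beta_1/(2\mu)$, this gives $x^TF\theta=(x^T\beta)\beta_1/\mu$. Consequently
$$cyt^2-Ct^4\le\Gamma\le C(yt^2+t^4).$$

**Proof of Theorem 3.** Write $r=r(s,k,\tau)$ and $\ell=\log p/n$, so that $s\ell\le1$. Let $c_2$ be a sufficiently small constant. Choose the parameters as follows.

- In Family 1, take $q=\min(s,k)-3$ and $t^2=c_2\min\{\tau,\min(s,k)\ell\}$. Then $\Gamma\gtrsim\min\{\tau,\min(s,k)\ell\}$.
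- In Family 2, take $q=s-3$ and $t^2=c_2\min(\sqrt\tau,s\ell)$. Then $\Gamma\gtrsim\min\{\tau,(s\ell)^2\}$.
- If $\tau\ge s\ell$, use Family 3 with $q=s-3$, $y=c_2\tau$ and $t^2=c_2^2s\ell$. Then $t^2\le c_2y$, so $\Gamma\gtrsim\tau s\ell$.

If $\tau<s\ell$, then $\tau s\ell\le\min\{\tau,(s\ell)^2\}$, and Family 3 is not needed.

In every case $|\beta_1(S)|$ and $|\beta_1(B)|$ are at most $\tau$, and $\|\beta_0\|_0\le q+3\le s$. In Family 1, $\|\Theta_1\|_0\le q+3\le k$. In Families 2 and 3, $\|\Theta_1\|_0\le3$, because $\theta_4(S)=0$. So all the laws belong to $\mathcal G(s,k,\tau)$. Lemma 6 applies, since $\|b\|_2^2\lesssim c_2(q+3)\ell\le4c_2q\ell$.

Taking the family with the largest separation, we obtain a law $P_0$ and a mixture $\bar P$ with
$$\Gamma\gtrsim\min(\tau,r),\qquad\mathrm{TV}(\bar P,P_0^{\otimes n})\to0 .$$
The first loading equals $a_0=\beta_1(B)$ under $P_0$, and $a_1=\beta_1(S)$ under every component of $\bar P$.

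*Part (a).* By Le Cam's inequality, the minimax risk is at least $\frac12\Gamma(1-\mathrm{TV})\gtrsim\min(\tau,r)$.

For the parametric term, compare $S_*$ with $S^y$, where $y=c_2\min(\tau,n^{-1/2})$, and extend both by an identity block. The two Gaussian laws belong to $\mathcal G(s,k,\tau)$, and their first loadings differ by an amount of order $y$. The Kullback–Leibler divergence between their $n$-fold products is at most $Cny^2\le1/2$. The inequalities of Pinsker and Le Cam give a lower bound of order $\min(\tau,n^{-1/2})$.

For the upper bound, Condition 1 holds on $\mathcal G$ with $\sigma=4$ and $\gamma=1$. Take $n_1=\lfloor n/3\rfloor$ and choose the sign of $\hat u$ so that its third entry is non-negative. Since $u_3\ge1/2$, on $\mathcal E$ this agrees with the convention of Section 2.2. Let $T$ be $\hat b_1$ truncated to $[-\tau,\tau]$. Its risk is at most $2\tau$. By Theorem 1, it is also at most $C(n^{-1/2}+r+p^{-2})$.

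*Part (b).* Suppose $\sqrt n\,r\to0$. Every law in $\mathcal G$ satisfies
$$\operatorname{var}(x^TW_1\beta_0)\ge\Lambda^2x^T\Sigma_0x\ge\|x\|_2^2/4 .$$
Choose $n_1$ according to $r$, and fix the sign of $\hat u$ as above. Theorem 2(b) applies along every sequence of laws in $\mathcal G(s,k,\tau)$, which gives the uniform statement.

Conversely, suppose that $T$ and $\hat\sigma$ have the stated properties but $\sqrt n\,r\not\to0$. Along a subsequence, $|a_1-a_0|\ge c'/\sqrt n$ for some $c'>0$. By symmetry we may assume $a_1>a_0$.

Uniform asymptotic normality gives $\bar P(T>a_1)\to1/2$. Since the total variation distance tends to zero, also $P_0^{\otimes n}(T>a_1)\to1/2$. On the other hand,
$$P_0^{\otimes n}(T>a_1)\le P_0^{\otimes n}\big(\sqrt n(T-a_0)/\hat\sigma>c'/C\big)+o(1)\to1-\Phi(c'/C)<\tfrac12,$$
where $\Phi$ is the standard normal distribution function. This is a contradiction. ∎

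### 5.3 Probabilistic bounds for the empirical process

The following bounds are standard. We prove them in the form used above.

**Lemma 7.** *(i) Let $x_i,y_i$ lie in the Euclidean unit ball and depend only on the observations preceding $X^i$. Conditionally on those observations, $x_i^TW_iy_i$ is centred and $\mathbb E\exp(|x_i^TW_iy_i|/\sigma^2)\le4$. For a block of $M$ observations and every $z>0$,*
$$P\Big(\Big|\frac1M\sum_ix_i^TW_iy_i\Big|>C\big(\sqrt{z/M}+z/M\big)\Big)\le2e^{-z}.$$

*(ii) There is an event $\mathcal E$, determined by $I_1$ and of probability at least $1-Cp^{-2}$, on which, for all $j$, all $x\in\mathbb R^p$ and all accurate $v$,*
$$|u^TWu|+\|Wu\|_\infty\le C\lambda,\qquad\|W\vartheta_j\|_\infty\le C\lambda\|\vartheta_j\|_2,\tag{19}$$
$$|x^TWx|\le\tfrac\gamma4\|x\|_2^2+C\lambda^2\|x\|_1^2,\tag{20}$$
$$|x^TW(v-\beta_0)|\lesssim\lambda\|x\|_1+\epsilon^2\|x\|_2 .\tag{21}$$
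*The constants in (19) and (20) depend only on $\sigma$ and $\gamma$.*

*Proof.* (i) For $x,y$ in the unit ball, Condition 1 and the Cauchy–Schwarz inequality give
$$\mathbb E\exp(|x^TX^1|\,|y^TX^1|/\sigma^2)\le2 .$$
By Jensen's inequality, $|x^T\Sigma_0y|\le\sigma^2\log2$. This proves the moment bound. It follows that the conditional moment generating function of $x_i^TW_iy_i$ is at most $e^{Ct^2}$ for $|t|\le c$. Iterated conditioning and the Chernoff bound give the tail inequality.

(ii) The vectors $\vartheta_j$ are non-random, and $u$ is non-random up to sign. So (19) follows from (i) and a union bound.

For an integer $q\le p$, take a $1/4$-net with at most $9^q$ points of the unit sphere of each $q$-dimensional coordinate subspace. There are at most $(9p)^{2q}$ pairs of net points. The norm of a $q\times q$ submatrix of $W$ is at most twice the maximum of its bilinear form over the corresponding nets. Apply (i) with $z=2q\log(9p)+3\log p$ and sum over $q$. With probability at least $1-2p^{-2}$,
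$$|x^TWy|\le C(\sqrt q\,\lambda+q\lambda^2)\|x\|_2\|y\|_2$$
for all $q\le p$ and all $q$-sparse $x,y$.

Given $t\in[\lambda,1]$, put $q=\lceil t^2/\lambda^2\rceil\le p$. Order the entries of an arbitrary $x$ by decreasing magnitude and split them into groups of size $q$. The Euclidean norms of the groups sum to at most $\|x\|_2+\|x\|_1/\sqrt q$. Doing the same for $y$ gives, for all $x$ and $y$,
$$|x^TWy|\le Ct\Big(\|x\|_2+\frac{\lambda\|x\|_1}t\Big)\Big(\|y\|_2+\frac{\lambda\|y\|_1}t\Big).$$
Taking $y=x$ and $t$ a small constant proves (20). Taking $y=v-\beta_0$ and $t=\epsilon$ proves (21). ∎
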